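# Sorting with Two Landmarks: Gaussian and Tracy–Widom Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

When two landmarks rank a set of points by distance, the rankings determine the order of some pairs of points along the line through the landmarks. We ask how many points can be completely sorted in this way. For $n$ independent draws from a bounded density with bounded support, with high probability no two sample points used as landmarks sort more than $O(n^{2/3})$ points in the plane, or $O(\sqrt n)$ points in dimension $d\ge3$. For a smooth positive density on a planar convex body, and fixed landmarks whose segment crosses its interior, we find the leading term up to a universal constant and prove that the fluctuations are Gaussian. For the uniform ball with antipodal landmarks and $d\ge 3$, we find the leading constant and show that the largest sorted sets follow the surface of the ball. When $d=3$ their size has Tracy–Widom GSE fluctuations. The planar proof also gives a central limit theorem for the longest increasing subsequence under the density proportional to $|x-y|^{-\alpha}$ on the unit square, for every $0<\alpha<1$.

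## 1. Introduction

Ordinal embedding places objects in $\mathbb R^d$ so as to respect comparisons between their distances. Landmark methods collect these comparisons by ranking the objects by distance from a few chosen ones. The accuracy analysis of Anderton & Aslam (2019) rests on a *vector projection order lemma* about two landmarks $p$ and $q$. Write

$$x\prec y\quad\text{if}\quad \|x-p\|<\|y-p\|\ \text{ and }\ \|y-q\|<\|x-q\|.$$

The lemma says that if $x\prec y$, then $x$ comes before $y$ when both are projected onto $\vec{pq}$.

The lemma orders one pair at a time. How many points can it sort? A *chain* $x_1\prec\dots\prec x_k$ is a set whose whole order along $\vec{pq}$ is certified by the two rankings, and we will see that no other set has this property. We study the size $L_n$ of the longest chain among $n$ random points.

The answer changes with the dimension. For the uniform ball with antipodal landmarks it is as follows.

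| Dimension | Leading term of $L_n$ | Fluctuations | Longest chains follow |
|---|---|---|---|
| $2$ | constant $\times\, n^{2/3}$ | Gaussian, of order $n^{1/3}$ | the diameter $pq$ |
| $3$ | $2\sqrt{3n}$ | Tracy–Widom GSE, of order $n^{1/6}$ | the sphere |
| $d\ge4$ | $c_d\sqrt n$, with $c_d$ explicit | not determined here | the sphere |

One Jacobian explains all three rows. When a point is described by its two squared distances to the landmarks, volume acquires the factor $\rho^{d-3}$, where $\rho$ is the distance to the line $pq$. This factor blows up on the line when $d=2$, is constant when $d=3$, and grows away from the line when $d\ge4$. The singular planar case takes most of the work, and we treat it for general smooth densities.

Section 2 reviews earlier work and Section 3 states our results. The proofs are in Appendix A.

## 2. Related Work

**Ordinal embedding.** Kleindessner & von Luxburg (2014), Arias-Castro (2017) and Ellenberg & Jain (2019) study the recovery of a configuration from comparisons made at a growing set of points. Two rankings carry far less information, since any two can be realized in the plane (Bogomolnaia & Laslier, 2007). We know of no earlier study of the longest chain they determine.

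**Increasing subsequences.** A chain is a decreasing subsequence of the permutation that relates the two rankings. For regular bounded densities on a square, Deuschel & Zeitouni (1995) give the $\sqrt n$ asymptotics by a variational formula, and our computation of $c_d$ follows their method. Our Tracy–Widom limit is a reduction to the theorem of Baik & Rains (2001) on random involutions.

**Singular densities.** The closest work to our planar result is that of Dubach (2023). For densities of order $|x-y|^{-\alpha}$ near the diagonal, he shows that the expected length of the longest increasing subsequence is $n^{1/(2-\alpha)}$ up to logarithmic factors. For the exact power density we remove the logarithms, prove that a limiting constant exists, and find the limit law.

Gaussian limits are known for paths confined to a thin strip (Chatterjee & Dey, 2013; Dey, Joseph & Peled, 2018), and we borrow the idea of cutting a path into independent blocks from that work. Our paths are not confined in advance. They stay near a line because it pays to do so, as in the defect line model of Basu, Sidoravicius & Sly (2014).

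## 3. Sorting by Projection

Throughout, $d\ge2$ is fixed, the points are i.i.d. with density $f$, and the landmarks are not counted in $L_n$.

### 3.1. What Two Rankings Determine

**Proposition 1** (Completeness of Projection Order)**.** *Let $p$ and $q$ each rank all other objects, without ties. Two non-landmark objects have the same order along $\vec{pq}$ in every embedding in $\mathbb R^d$ that fits the rankings if and only if they are comparable under $\prec$.*

So $L_n$ is the size of the largest set whose order along $\vec{pq}$ follows from the rankings. The next bound applies however the landmarks are selected from the data.

**Theorem 1** (Chain Length Bounds)**.** *Let $f$ be bounded with bounded support. There is a constant $C$ such that, with probability tending to one, every choice of two sample points as landmarks gives $L_n\le Cn^{2/3}$ if $d=2$, and $L_n\le C\sqrt n$ if $d\ge3$.*

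### 3.2. Chains in the Plane

**Theorem 2** (Planar Limit Law)**.** *There are universal constants $\gamma,\sigma>0$ with the following property. Let $\Omega\subset\mathbb R^2$ be compact and convex. Let $f$ vanish outside $\Omega$, be positive on $\Omega$, and agree there with a $C^2$ function on $\mathbb R^2$. Fix distinct $p,q\in\Omega$ whose midpoint is interior to $\Omega$. Put $D=\|p-q\|$, let $x_\tau$ be the point of the segment at distance $\tau$ from $p$, and set*

$$A=\int_0^D\Big(4f(x_\tau)^2\,\frac{\tau(D-\tau)}{D}\Big)^{1/3}d\tau .$$

*Then*

$$\frac{L_n-\gamma A\,n^{2/3}}{\sigma\sqrt A\;n^{1/3}}\ \Rightarrow\ \mathcal N(0,1).$$

*Moreover, for each $\epsilon>0$, with probability tending to one no chain has more than $C_\epsilon\sqrt n$ points farther than $\epsilon$ from the segment.*

The limit law depends on the density only through its values on the segment. The ratio $\sigma^2/\gamma$ of the variance parameter to the centering term does not depend on the density at all.

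### 3.3. Chains in the Ball

Antipodal landmarks are the first two anchors of a farthest-first traversal of a ball started on its boundary. We write $B^d$ for the unit ball and $S^{d-1}$ for the unit sphere.

**Theorem 3** (Ball Limit Law)**.** *Let $d\ge3$, let $f$ be uniform on $B^d$, and let $q=-p$ be a unit vector. Put $\kappa_d=|S^{d-2}|/|B^d|$.*

*(a) In probability,*

$$\frac{L_n}{\sqrt n}\to c_d:=\sqrt{2\kappa_d}\int_{-1}^1(1-t^2)^{(d-3)/4}\,dt .$$

*(b) For each $\epsilon>0$, with probability tending to one, every point of every longest chain is within $\epsilon$ of the sphere.*

*(c) If $d=3$, then for every real $x$,*

$$\Pr\Big(L_n\le 2\sqrt{3n}+x\,(3n)^{1/6}\Big)\to F_4(x),$$

*where $F_4$ is the Tracy–Widom GSE distribution function in the normalization of Baik & Rains (2001).*

### 3.4. Chains Along a Singular Line

The constants in Theorem 2 come from a stationary model. Order the $(t,s)$-plane by

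$$(t,s)\prec(t',s')\iff |s'-s|<t'-t. \tag{1}$$

Fix $0<\alpha<1$ and $\theta\in\{0,1\}$. Take a Poisson process with intensity $s^{-\alpha}$ for $s>0$ and $\theta|s|^{-\alpha}$ for $s<0$. Let $M(a,b)$ be the size of its longest chain between $(a,0)$ and $(b,0)$, and put $M(T)=M(0,T)$.

**Theorem 4** (Singular Line Limit Law)**.** *There are $\gamma,\sigma\in(0,\infty)$, depending on $\alpha$ and $\theta$, such that as $T\to\infty$,*

$$\mathbb EM(T)=\gamma T+O(\log^2T),\qquad \frac{M(T)-\gamma T}{\sigma\sqrt T}\Rightarrow\mathcal N(0,1).$$

*Consequently, let $I_n$ be the length of the longest increasing subsequence of $n$ i.i.d. points with density proportional to $|x-y|^{-\alpha}$ on $[0,1]^2$, and put $\beta=1/(2-\alpha)$. For some $\gamma',\sigma'>0$,*

$$\frac{I_n-\gamma'n^{\beta}}{\sigma'n^{\beta/2}}\Rightarrow\mathcal N(0,1).$$

Theorem 2 uses the constants for $\alpha=1/2$ and $\theta=0$.

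## 4. Conclusion

For regular planar data, two landmarks sort on the order of $n^{2/3}$ points, nearly all of them close to the segment between the landmarks. From dimension three on they sort $O(\sqrt n)$ points. In the ball, the best chain then gives no approximation to the segment, because it runs along the boundary. We have not determined the values of $\gamma$ and $\sigma$, or the fluctuations for $d\ge4$.

## A. Proofs

**Notation Guide**

- Chains in the $(t,s)$-plane refer to the order (1). We call $t$ the *time* and $|s|$ the *height*.
- The *diamond* with tips $z\prec z'$ is the closure of the set of points between them. It is a rectangle in the coordinates $t\pm s$, and its area is $(\Delta t^2-\Delta s^2)/2$.
- The *intensity* of an i.i.d. sample is its size times its density.
- $C$ and $c$ are positive constants that may change from line to line.
- W.H.P. means with probability tending to one. Ties have probability zero and are ignored.

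We use two published results.

**Fact 1.** Let $\Lambda_m$ be the size of the longest chain among $m$ uniform points in a diamond. Then $\Lambda_m/\sqrt m\to2$ in probability (Logan & Shepp, 1977; Vershik & Kerov, 1977), and $\mathbb E\Lambda_m\le2\sqrt m$ (Pilpel, 1990). For $x>0$ (Boucheron, Lugosi & Massart, 2000),

$$\Pr(\Lambda_m\ge\mathbb E\Lambda_m+x)\le\exp\Big(-\frac{x^2}{2\mathbb E\Lambda_m+2x/3}\Big).$$

**Fact 2** (Baik & Rains, 2001)**.** Let $J_N$ be the length of the longest increasing subsequence of a uniform fixed-point-free involution of $N$ elements. Then $(J_N-2\sqrt N)/N^{1/6}\Rightarrow F_4$ as $N\to\infty$ through even values.

**Poissonization.** W.H.P. a sample of size $n$ lies between nested Poisson samples of mean sizes $n\pm\sqrt n\log n$, and chain lengths are monotone in the sample. This change in $n$ moves each centering term in Theorems 2–4 by a negligible fraction of the corresponding scale. We may therefore prove those theorems for Poisson samples, provided that we prove Theorem 3(b) by bounding the length of chains that leave the $\epsilon$-neighborhood of the sphere.

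### A.1. Chain Length Bounds

*Proof of Proposition 1.* We have

$$2\langle y-x,\,q-p\rangle=\big(\|y-p\|^2-\|x-p\|^2\big)-\big(\|y-q\|^2-\|x-q\|^2\big). \tag{2}$$

This is positive when $x\prec y$, which is the lemma of Anderton & Aslam.

Suppose instead that $x$ precedes $y$ in both rankings, whose rank functions we call $r_p$ and $r_q$. Place $p$ and $q$ at distance one. Place each other object $z$ so that

$$\|z-p\|^2=1+\epsilon_p\big(r_p(z)-r_p(q)\big),\qquad \|z-q\|^2=1+\epsilon_q\big(r_q(z)-r_q(p)\big).$$

For small $\epsilon_p,\epsilon_q>0$ the triangle inequalities hold, so such points exist in the plane, and they fit both rankings. Varying $\epsilon_p/\epsilon_q$ gives (2) either sign. $\square$

The following first moment estimate is used throughout.

**Lemma 1** (Strip Bound)**.** *Consider a Poisson process or an i.i.d. sample. Suppose its intensity is at most $\lambda$ on a set contained in a rectangle of width $\ell$ in $t$ and $b\ell$ in $s$, where $b$ is a positive integer. If $k\ge10\ell\sqrt\lambda$, the probability that this set contains a chain of $k$ points is at most $b\,3^{-k}$.*

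*Proof of Lemma 1.* The $s$-coordinates of a chain span less than $\ell$, so the chain lies in one of $b$ boxes of size $\ell\times2\ell$. Each box is contained in a diamond of area $4.5\ell^2$. The expected number of $k$-chains in a box is therefore at most

$$\frac{(4.5\lambda\ell^2)^k}{k!^2}\le\Big(\frac{4.5e^2\lambda\ell^2}{k^2}\Big)^k\le3^{-k}.\qquad\square$$

*Proof of Theorem 1.* W.H.P. all distances between sample points exceed $n^{-2}$. Condition on two sample points $p,q$ at distance $D>n^{-2}$, and put the origin at their midpoint. Let $t$ be the coordinate along $\vec{pq}$, let $\rho$ be the distance to the line $pq$, and set $s=\|x\|^2/D$. Then

$$\|x-p\|^2=D(s+t)+D^2/4,\qquad\|x-q\|^2=D(s-t)+D^2/4,$$

so $\prec$ becomes the order (1). With $\omega\in S^{d-2}$ the direction from the line, the volume element is

$$\tfrac D2\,\rho^{d-3}\,dt\,ds\,d\omega. \tag{3}$$

The sample lies in a rectangle of size $C\times Cn^2$.

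If $d\ge3$, the intensity in $(t,s)$ is at most $Cn$. By Lemma 1, $L_n\le C\sqrt n$ except with probability $e^{-c\sqrt n}$.

If $d=2$, at most $Cn^{2/3}$ points have $\rho<n^{-1/3}$, except with probability $e^{-cn^{2/3}}$. The other points have intensity at most $Cn^{4/3}$, so Lemma 1 bounds their chains by $Cn^{2/3}$ with the same form of error probability.

A union bound over the pairs $p,q$ completes the proof. $\square$

### A.2. Chains Along a Singular Line

We first show that a longest chain cannot stray far from the line $s=0$. The lemma is stated for a general intensity because we will also apply it to the planar sample.

**Lemma 2** (Localization)**.** *Fix $H\ge1$. Let a Poisson process have finite total mass and intensity $\nu$ supported in $[0,T]\times[-T^2,T^2]$. Suppose that*

$$\nu\le10^{-6}\ \text{ where }|s|>H,\qquad \nu\ge\tfrac12\ \text{ on }[1,T-1]\times[0,1].$$

*For $T\ge T_0(H)$, with probability at least $1-T^{-10}$, every longest chain has all its heights at most $C\log T$.*

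*Proof of Lemma 2.* Let $K$ be a large absolute constant. With probability at least $1-T^{-10}$, the following hold for every interval $J\subset[0,T+1]$ with integer endpoints and $|J|\ge K\log T$.

(i) Every chain with times in $J$ and heights above $H$ has at most $|J|/20$ points.

(ii) If $J\subset[1,T-1]$, then $J\times[0,1]$ contains a chain of at least $|J|/8$ points.

Statement (i) follows from Lemma 1 and a union bound. For (ii), take every second unit square in $J\times[0,1]$. Points in different selected squares are comparable, and each square is occupied independently with probability at least $1-e^{-1/2}>0.39$. A Chernoff bound and a union bound give (ii).

Suppose a longest chain has a point of height above $3K\log T$. Consider the maximal run of consecutive chain points of height above $H$ that contains it. Let $t_-$ be the time of the chain point just before the run, or $0$ if there is none. Let $t_+$ be the time of the point just after it, or $T$ if there is none. Put $\ell=t_+-t_-$.

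If either neighbor exists, then (1) gives $\ell\ge3K\log T-H$. Otherwise $\ell=T$. By (i), the run has at most $(\ell+2)/20$ points. By (ii), there is a chain of at least $(\ell-2H-6)/8$ points in

$$[t_-+H+2,\ t_+-H-2]\times[0,1].$$

This chain fits between the two neighbors, and for large $T$ it is longer than the run. Substituting it for the run contradicts maximality. $\square$

**Lemma 3** (Near Additivity)**.** *Let $a<b<a+T$ with $T\ge2$, and put*

$$R=M(a,a+T)-M(a,b)-M(b,a+T).$$

*Then $R\ge0$ and $\|R\|_2\le C\log^2T$.*

*Proof of Lemma 3.* Chains in the two smaller diamonds can be concatenated, so $R\ge0$. A point of the large diamond that lies in neither smaller one has $|t-b|<|s|$.

Apply Lemma 2 to the process in the large diamond. On the event given there, $R$ is at most the number of points with $|t-b|\le|s|\le C\log T$. This is a Poisson variable of mean $O(\log^2T)$.

Off that event, $R$ is at most the total number of points, a Poisson variable of mean $O(T^2)$. By Cauchy–Schwarz, this case contributes $O(T^4\cdot T^{-5})$ to $\mathbb ER^2$. Bounded values of $T$ are absorbed into $C$. $\square$

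*Proof of Theorem 4.* **The mean.** The function $\mathbb EM(T)$ is nondecreasing and superadditive. Hence $\mathbb EM(T)/T$ converges to its supremum $\gamma>0$. By Lemma 3,

$$0\le\frac{\mathbb EM(2T)}{2T}-\frac{\mathbb EM(T)}T\le\frac{C\log^2(2T)}T .$$

Summing over $T,2T,4T,\dots$ shows that $\gamma<\infty$ and $\mathbb EM(T)=\gamma T+O(\log^2T)$.

**The Gaussian limit.** Fix $B\ge2$ and put $k=\lfloor T/B\rfloor$. The sum

$$S_k=\sum_{i=1}^kM\big((i-1)B,\,iB\big)$$

has i.i.d. terms. Merge the $k$ intervals in adjacent pairs, round after round, carrying over any unpaired interval. Each merge adds a remainder as in Lemma 3.

Round $j$ has at most $k2^{1-j}$ merges, on disjoint intervals of length at most $2^jB$. The remainders within a round are therefore independent. Writing $\mathrm{sd}$ for standard deviation, we get

$$\mathrm{sd}\big(M(kB)-S_k\big)\le C\sum_{j\ge1}\sqrt{k2^{-j}}\,\log^2(2^jB)\le C\sqrt k\,\log^2B .$$

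Lemma 3 also gives $\|M(T)-M(kB)\|_2=O(\log^2T+B^2)$. Thus

$$\limsup_{T\to\infty}\frac{\mathrm{sd}(M(T)-S_k)}{\sqrt T}\le\frac{C\log^2B}{\sqrt B}. \tag{4}$$

Put $v(T)=\mathrm{sd}(M(T))/\sqrt T$. By (4), every limit point of $v(T)$ is within $C\log^2B/\sqrt B$ of $v(B)$. Since $B$ is arbitrary, $v(T)$ converges to a finite limit $\sigma$. Apply the classical central limit theorem to $S_k$, and then let $B\to\infty$ in (4). This gives

$$\big(M(T)-\mathbb EM(T)\big)/\sqrt T\Rightarrow\mathcal N(0,\sigma^2).$$

**The variance is positive.** A dilation shows that multiplying the intensity by $\lambda$ turns the law of $M(T)$ into that of $M(\lambda^\beta T)$, where $\beta=1/(2-\alpha)$. Take $\lambda=1+\epsilon$ with $\epsilon=T^{-1/2}$. This raises the mean by $\beta\gamma\sqrt T+O(\log^2T)$.

Now delete each point of height above $H$ independently with probability $\epsilon/(1+\epsilon)$, which restores the original intensity there. By Lemma 1, a longest chain has on average at most $15H^{-\alpha/2}T+O(1)$ points at such heights. Fix $H$ so large that $15H^{-\alpha/2}\le\beta\gamma/2$. The deletion then lowers the mean by at most $\frac12\beta\gamma\sqrt T+o(1)$.

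The resulting process differs from the original only in that its intensity is multiplied by $1+\epsilon$ on a set of mass $a\le C_HT$. Its likelihood ratio $Z$ with respect to the original satisfies $\mathbb EZ^2=e^{\epsilon^2a}\le e^{C_H}$. As in the Hammersley–Chapman–Robbins inequality,

$$\big(\tfrac12\beta\gamma-o(1)\big)\sqrt T\le\mathrm{Cov}\big(M(T),Z\big)\le e^{C_H/2}\,\mathrm{sd}(M(T)).$$

Hence $\sigma>0$.

**The square.** The coordinates $t=(x+y)/2$ and $s=(x-y)/2$ map the unit square to the diamond with tips $(0,0)$ and $(1,0)$, and increasing subsequences to chains. A Poisson sample of mean size $n$ has intensity $c\,n|s|^{-\alpha}$ there. Its longest chain thus has the law of $M((cn)^\beta)$ with $\theta=1$. $\square$

### A.3. Chains in the Plane

Both $L_n$ and $A$ are invariant under similarities, so take $p=(-1,0)$ and $q=(1,0)$. We use the elliptic coordinates

$$t=\frac{\|x-p\|-\|x-q\|}2,\qquad s=\frac{\|x-p\|+\|x-q\|}2-1,$$

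and write $\delta=1-|t|$. In these coordinates $\prec$ is the order (1), and the segment $pq$ is the line $s=0$. The two points with coordinates $(t,s)$ are

$$x^\pm=\Big(t(1+s),\ \pm\sqrt{s(2+s)(1-t^2)}\Big).$$

The Poisson sample has intensity $nw$, where

$$w(t,s)=\big(f(x^+)+f(x^-)\big)\frac{(1+s)^2-t^2}{\sqrt{s(2+s)(1-t^2)}} .$$

Since $s$ is bounded on $\Omega$,

$$w\le C\big(\sqrt{\delta/s}+\sqrt{s/\delta}\big). \tag{5}$$

By convexity, $\Omega$ contains a rhombus with diagonal $pq$. So there is $c_0\in(0,\frac12]$ such that $x^\pm\in\Omega$ whenever $s\le c_0\delta$. In that range the terms of first order in the second coordinate of $x^\pm$ cancel, giving $f(x^+)+f(x^-)=2f(t,0)+O(s)$. Therefore

$$w=a(t)\,s^{-1/2}\big(1+O(s/\delta)\big)\quad\text{for }s\le c_0\delta,\qquad a(t):=f(t,0)\sqrt{2(1-t^2)}. \tag{6}$$

Note that $a\asymp\sqrt\delta$, that $a'/a=O(1/\delta)$, and that $A=\int_{-1}^1a^{2/3}$.

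Put $\delta_0=n^{-0.26}$ and $t_0=1-\delta_0$. We first discard the times outside $[-t_0,t_0]$, where (6) degenerates.

**Lemma 4** (End Regions)**.** *The longest chain among the points with $\delta<\delta_0$ has size $O_P(n^{0.32})$. For each $\epsilon>0$, W.H.P. the longest chain among the points with $s\ge\epsilon$ has size at most $C_\epsilon\sqrt n$.*

*Proof of Lemma 4.* By (5), the expected number of points with $\delta<n^{-2}$ is $O(1)$. Put $s_1=n^{-0.58}$. The expected number with $\delta<\delta_0$ and $s\le s_1$ is at most

$$Cn\big(\delta_0^{3/2}s_1^{1/2}+\delta_0^{1/2}s_1^{3/2}\big)=O(n^{0.32}).$$

Cover the other points having $\delta<\delta_0$ by $O(\log n)$ dyadic slabs $\ell\le\delta\le2\ell$ with $\ell\le\delta_0$. In such a slab their intensity is at most $Cn(\sqrt{\ell/s_1}+\ell^{-1/2})$. By Lemma 1, W.H.P. all slabs have longest chain at most

$$C\sqrt n\,\big(\ell^{5/4}s_1^{-1/4}+\ell^{3/4}\big)+\log^2n .$$

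These bounds sum to $O(n^{0.32})$.

Where $s\ge\epsilon$, the intensity is at most $C_\epsilon n\delta^{-1/2}$. The same argument, with slabs for all dyadic $\ell<1$, gives a total of $C_\epsilon\sqrt n$. $\square$

The key step uses the fact that rankings are unchanged when distances are passed through increasing functions. We choose these functions to make the intensity nearly stationary.

**Lemma 5** (Straightening)**.** *There are $T=An^{2/3}+O(n^{0.32})$ and an injective change of coordinates $(t,s)\mapsto(t',s')$ on the strip $|t|\le t_0$ which preserves comparability and order. For large $n$, the image of the sample in this strip has an intensity $\nu$ that satisfies the hypotheses of Lemma 2, with $H$ independent of $n$. Moreover, let $\nu_0$ equal $s'^{-1/2}$ on the triangle $0<s'\le\min(t',T-t')$ and vanish elsewhere. Then, with $h=n^{0.1}$,*

$$\int_{s'\le h}|\nu-\nu_0|=O(n^{0.28}).$$

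*Proof of Lemma 5.* Define $\varphi:\mathbb R\to\mathbb R$ by $\varphi(-t_0)=0$ and

$$\varphi'=(na)^{2/3}\ \text{ on }[-t_0,t_0],\qquad \varphi'=\mu:=\min_{[-t_0,t_0]}(na)^{2/3}\ \text{ elsewhere}.$$

Then $\mu\asymp n^{0.58}$, and

$$T:=\varphi(t_0)=An^{2/3}-O(n^{2/3}\delta_0^{4/3})=An^{2/3}-O(n^{0.32}).$$

Define the new coordinates by $t'\pm s'=\varphi(t\pm s)$. The order (1) says exactly that both $t+s$ and $t-s$ increase, so it is preserved in both directions. The new intensity is

$$\nu=\frac{nw(t,s)}{\varphi'(t+s)\,\varphi'(t-s)}.$$

*Support.* For every real $z$ we have $\mu(z+t_0)\le\varphi(z)\le T+\mu(z-t_0)$. Averaging over $z=t\pm s$ gives $0\le t'\le T$. On the support of $\nu$ we also have $0\le s'\le Cn^{2/3}\le T^2$.

*Upper bound.* If $s\le c_0\delta$, then $\varphi'\asymp(n\sqrt\delta)^{2/3}$ on $[t-s,t+s]$. Thus $s'\asymp(n\sqrt\delta)^{2/3}s$, and (6) gives $\nu\le Cs'^{-1/2}$. If $s>c_0\delta$, then (5) gives $\nu\le Cn\delta_0^{-1/2}\mu^{-2}\le Cn^{-0.03}$. In both cases

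$$\nu\le C\big(s'^{-1/2}+n^{-0.03}\big), \tag{7}$$

which provides $H$.

*Comparison.* Let $Q=\{0<s'\le\min(t',T-t',h)\}$. A point of $Q$ has $[t-s,t+s]\subset[-t_0,t_0]$, so it is in the image of the strip. It also has $s\le h/\mu=O(n^{-0.48})$, so $s/\delta=o(1)$. On $[t-s,t+s]$ we then have $\varphi'=(na(t))^{2/3}(1+O(s/\delta))$. Together with (6), this gives

$$\nu=s'^{-1/2}\big(1+O(s/\delta)\big)\quad\text{on }Q.$$

In particular $\nu\ge\frac12$ on $[1,T-1]\times(0,1]$. Integrating the error in the old coordinates,

$$\int_Q|\nu-\nu_0|\le Cn\int_{-1}^1\!\int_0^{h/\mu}\delta^{-1/2}s^{1/2}\,ds\,dt\le Cn(h/\mu)^{3/2}=O(n^{0.28}).$$

The rest of $[0,T]\times[0,h]$ lies in two corner squares of side $h$. There $\nu_0=0$, and by (7) the mass of $\nu$ is $O(n^{0.17})$. $\square$

*Proof of Theorem 2.* Let $L'$ be the size of the longest chain with $|t|\le t_0$. By Lemma 4, $L_n=L'+O_P(n^{0.32})$.

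By Lemma 5, $L'$ is the size of the longest chain in a Poisson process of intensity $\nu$. The longest chain for intensity $\nu_0$ has the law of $M(T)$, with $\alpha=\frac12$ and $\theta=0$. By Lemma 2, W.H.P. neither size changes when we delete all points with $s'>h$.

Couple the two processes so that their symmetric difference in $\{s'\le h\}$ has mean size $\int_{s'\le h}|\nu-\nu_0|$. Adding or removing one point changes the longest chain by at most one. Hence

$$L_n=M(T)+O_P(n^{0.32}),\qquad T=An^{2/3}+O(n^{0.32}).$$

Since $0.32<1/3$, the limit law follows from Theorem 4.

Points farther than $\epsilon$ from the segment have $s$ bounded below by a positive constant. The last assertion therefore follows from Lemma 4. $\square$

### A.4. Chains in the Ball

Let $t$ be the coordinate along $\vec{pq}$, and now put $s=(1-\|x\|^2)/2$. The order is again (1), but the line $s=0$ now represents the sphere. By (3) with $D=2$, the Poisson sample has intensity

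$$n\kappa_d\,(1-t^2-2s)^{(d-3)/2}\quad\text{on}\quad P=\{0\le s\le(1-t^2)/2\}. \tag{8}$$

The region $P$ lies in the triangle $\triangle=\{0\le s\le1-|t|\}$. By Fact 1, a fixed diamond with constant intensity $\lambda\to\infty$ has a longest chain of size

$$(1+o_P(1))\sqrt{2\lambda(\Delta t^2-\Delta s^2)}. \tag{9}$$

*Proof of Theorem 3(a) and (b).* Divide $[-1,1]$ into equal intervals $[t_i,t_{i+1}]$ of length $\ell$.

For the lower bound, take those diamonds with tips $(t_i,\ell/2)$ and $(t_{i+1},\ell/2)$ that lie in $P$. Their chains can be concatenated. Apply (9) with the minimum of (8) on each diamond. Divided by $\sqrt n$, the resulting bound tends to $c_d$ as $\ell\to0$.

For the upper bound, note that every chain lies on the graph of a 1-Lipschitz function $g$ with $g(\pm1)=0$. Put

$$\Delta_i=g(t_{i+1})-g(t_i),\qquad \lambda_i=\kappa_d\max_{[t_i,t_{i+1}]}(1-t^2)^{(d-3)/2}.$$

Round each $g(t_i)$ to a multiple $s_i$ of a small $\eta>0$. The part of the chain with times in $[t_i,t_{i+1}]$ has underlying intensity at most $n\lambda_i$. It lies in the diamond with tips $(t_i-\eta,s_i)$ and $(t_{i+1}+\eta,s_{i+1})$, and there are finitely many such diamonds.

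Apply (9) to all of them, with $\eta$ small. For every fixed $\zeta>0$, W.H.P. every chain has size at most $\sqrt n$ times

$$\zeta+\sum_i\sqrt{2\lambda_i(\ell^2-\Delta_i^2)}\ \le\ \zeta+\sum_i\sqrt{2\lambda_i}\,\Big(\ell-\frac{\Delta_i^2}{2\ell}\Big). \tag{10}$$

As $\ell\to0$, the sum $\sum_i\sqrt{2\lambda_i}\,\ell$ tends to $c_d$. This proves (a).

For (b), suppose the chain has a point with $s\ge\epsilon$, and take $\ell\le\epsilon/8$. Because $g$ is 1-Lipschitz and vanishes at $\pm1$, the intervals inside $[-1+\epsilon/8,\,1-\epsilon/8]$ have $\sum|\Delta_i|\ge\epsilon/2$. By Cauchy–Schwarz, they have $\sum\Delta_i^2/\ell\ge\epsilon^2/8$.

On these intervals $\lambda_i$ is bounded below in terms of $\epsilon$ and $d$ alone. Taking $\ell$ and $\zeta$ small in (10), we find $c_\epsilon>0$ such that W.H.P. every such chain has size at most $(c_d-c_\epsilon)\sqrt n$. By (a), it is not a longest chain. $\square$

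*Proof of Theorem 3(c).* When $d=3$, the intensity (8) is the constant $3n/2$ on $P$. Extend the sample to a Poisson process of this intensity on the whole plane, and let $L_\triangle$ be the size of its longest chain in $\triangle$. The triangle has area one, so it contains $m=3n/2+O_P(\sqrt n)$ points.

Add the mirror images of these points in the line $s=0$. In the coordinates $t\pm s$, the $2m$ points define a uniform fixed-point-free involution. Folding a chain by $s\mapsto|s|$ gives a chain of the same size, so the longest increasing subsequence of this involution has length $L_\triangle$. Fact 2 gives

$$\frac{L_\triangle-2\sqrt{3n}}{(3n)^{1/6}}\Rightarrow F_4. \tag{11}$$

Clearly $L_n\le L_\triangle$. It remains to show that $L_\triangle-L_n=o_P(n^{1/6})$. Write $\delta=1-|t|$ and put $\delta_1=n^{-0.23}$. A point of $\triangle\setminus P$ satisfies $\delta-\delta^2/2<s\le\delta$.

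*Points with $\delta\le\delta_1$.* These lie in two diamonds of area $\delta_1^3/2$. By Fact 1, any chain contains at most $O_P\big(\sqrt{n\delta_1^3}\big)=O_P(n^{0.155})$ of them.

*Points with $\delta>\delta_1$.* Let $z=(t,s)$ be such a point, so that $s>\delta/2$. A chain in $\triangle$ through $z$ lies in two diamonds, one from $(-1,0)$ to $z$ and one from $z$ to $(1,0)$. Let $a_1$ and $a_2$ be their expected numbers of points. Then

$$2\sqrt{a_1}+2\sqrt{a_2}=\sqrt{3n}\,\Big(\sqrt{\delta^2-s^2}+\sqrt{(2-\delta)^2-s^2}\Big)\le\sqrt{3n}\,\big(2-\delta_1/8\big).$$

By Fact 1 and a Poisson tail bound, the longest chain in the $i$-th diamond exceeds $2\sqrt{a_i}+n^{0.26}$ with probability at most $e^{-cn^{0.02}}$.

Conditioning on a process point at $z$ does not change the law of the other points, and the expected number of candidates $z$ is $O(n)$. So W.H.P. every chain through such a point has size at most $2\sqrt{3n}-cn^{0.27}$. By (11), W.H.P. no longest chain in $\triangle$ contains one.

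Removing the points outside $P$ from a longest chain in $\triangle$ therefore costs $O_P(n^{0.155})=o_P(n^{1/6})$, and (11) proves the claim. $\square$
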